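# Obstacle-Independent Ceilings for Semidefinite Relaxations of Rest-to-Rest Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a lower bound a semidefinite relaxation can certify for collision-free motion planning. We consider a point robot in $\mathbb R^n$ that moves from rest to rest along a piecewise polynomial, with a squared $k$-th derivative cost and quadratic constraints on its position. We show that, once the trajectory has enough segments, each order of the moment hierarchy has a ceiling on its value. The ceiling depends on the obstacles only through the relative clearance $\delta>0$ of the start and goal.

At the first order, which is the relaxation of Graesdal, Amice, Parrilo, and Tedrake, the ceiling is also independent of $\delta$. For minimum energy it tends to $\pi^2/4$ times the obstacle-free cost, and this constant is optimal. At each fixed order $r\ge2$, the ceiling scales as $\delta^{2-2k(2r-1)}$ up to logarithmic factors, and one sphere in a bounded corridor attains this exponent. In every fixed environment with positive clearance, the hierarchy needs order $\Omega(\log N/\log\log N)$ to prove that no trajectory with $N$ segments of fixed degree exists. We also find the optimal exponent for arbitrary obstacle shapes, when all valid degree-$2r$ cuts on a fixed number $t\ge3$ of instants are allowed.

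## I. Introduction

Planning a smooth motion around obstacles is a nonconvex problem. A local solver may find a good trajectory, but it cannot tell whether a long detour was necessary. That question calls for a lower bound on the optimal cost, and semidefinite relaxations are a natural source of such bounds.

Graesdal, Amice, Parrilo, and Tedrake [1] recently analyzed the first-order relaxation for a point robot among spheres. They showed that it solves a planning problem with extra spatial dimensions, and that it is tight exactly when these dimensions do not reduce the cost. Their experiments suggest that the relaxation mostly uses local information. As future directions, they propose higher orders of the moment/sum-of-squares (SOS) hierarchy [2], [3] and richer obstacle geometries.

In this paper, we determine how far these improvements can raise the bound. We place the start and goal at distance two, and assume that a ball of radius $\delta$ around each is free. The remaining obstacles may form a maze, or may separate the start from the goal. For rest-to-rest motion with position constraints and sufficiently many segments, the largest value that each relaxation can return is as follows.

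| Relaxation | Constraints | Largest value |
|---|---|---|
| Order 1, minimum energy | quadratic | $\pi^2$, as $N\to\infty$ and then $\delta\to0$ |
| Order 1, cost order $k$ | quadratic | at most a constant $C_k$ |
| Order $r\ge2$ | quadratic | $\tilde\Theta(\delta^{2-2k(2r-1)})$ |
| All degree-$2r$ cuts on $t\ge3$ instants | arbitrary | $\tilde\Theta(\delta^{2-4kr})$ |

Here $k$, $r$, $t$, and the polynomial degree are fixed, and the tilde hides powers of $\log(1/\delta)$. The upper bounds hold in every environment and every dimension. The matching examples have a single obstacle, together with workspace bounds in the last two rows.

For minimum energy, these are statements about path length. The first order can certify a detour by a factor of $\pi/2$, and in the limit no more. Order $r\ge2$ can certify a factor of about $\delta^{-(2r-2)}$, and no more.

Our main construction is a random trajectory that runs straight through the obstacles at a random time. Small noise at many time scales hides the crossing from polynomials of low degree. The matching lower bounds come from an approximate triangle inequality for the high moments of the increments of the trajectory.

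## II. Related Works

Several works use semidefinite relaxations for planning. The first-order relaxation for spherical obstacles appears in [1] and, with discretized constraints, in Mahajan et al. [4]. Teng et al. [5] and Kang et al. [6] report tight second-order relaxations on many trajectory problems. Kamm et al. [7] solve the rest-to-rest minimum-acceleration problem around a single ball, with a certificate of global optimality.

A second line of work gives convergence results. El Khadir et al. [8] introduce a convergent moment hierarchy for piecewise-linear paths with a fixed number of pieces. The hierarchy that we study treats continuous-time constraints in the same way. Henrion et al. [9] certify that two sets are disconnected using time-dependent barrier functions, with bounded speed and a finite horizon.

Our proofs adapt ideas from other areas. Lower bounds through pseudo-moments are standard in proof complexity [10], as is the principle of hiding structure from low-degree polynomials [11]. Our noise is modeled on the binary tree mechanism of differential privacy [12], [13]. Circular embeddings are a familiar weakness of basic relaxations of graph cuts, and triangle inequalities are the familiar remedy [14]. Theorem 2 is an application of the known stability argument for unbounded semialgebraic sets [15], [16].

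The planning results above show when a relaxation succeeds. Our goal is to bound its value on all environments at once. To our knowledge, such bounds have not been given before, even at the first order.

## III. Motion Planning

### A. Problem Statement

Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. After a similarity transformation, the start is $(-1,0)$ and the goal is $(1,0)$.

Let $\mathcal A$ be the affine space of $C^\eta$ curves $q:[0,1]\to\mathbb R^n$ from start to goal that consist of $N$ polynomial segments of equal duration and degree at most $d$. The derivatives of orders $1,\dots,\ell$ must vanish at both ends. We assume that $\mathcal A$ is nonempty, $k-1\le\eta<d$, and $\ell\ge k-1$. Given a free space $\mathcal F$ that contains the start and goal, the problem is

$$
\min_{q\in\mathcal A}\ J(q):=\int_0^1\|q^{(k)}(s)\|^2\,ds
\qquad\text{s.t.}\quad q(s)\in\mathcal F\quad\forall s\in[0,1].
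$$

For $k=1$, uniform motion along the straight line has cost $4$. We impose no speed or input limits.

### B. Environments

An environment is *quadratic* if $\mathcal F=\{g_1\ge0,\dots,g_m\ge0\}$ with $\deg g_j\le2$. This covers spherical and ellipsoidal obstacles, walls, workspace bounds, and redundant quadratic cuts on the position. It has *clearance* $\delta\in(0,1/2]$ if $\mathcal F$ contains the closed balls of radius $\delta$ around the start and goal.

Unless stated otherwise, implicit constants may depend on $k,d,r,t$, but not on $n$, $N$, $\delta$, or the environment.

## IV. Semidefinite Relaxations

### A. The Moment Hierarchy

The relaxation of order $r$ optimizes over linear functionals $\tilde{\mathbb E}$ on the polynomials of degree at most $2r$ on $\mathcal A$. It minimizes $\tilde{\mathbb E}J$ subject to $\tilde{\mathbb E}1=1$ and

$$
\tilde{\mathbb E}\Big[p^2\prod_{l=1}^{i}g_{j_l}(q(s_l))\Big]\ge0
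\qquad\text{for all } j_l,\ s_l\in[0,1],\ \deg p\le r-i. \tag{1}
$$

The standard hierarchy imposes (1) for $i\in\{0,1\}$. A stronger version uses all $0\le i\le r$. We write $c_r$ for the optimal value, with $c_r=\infty$ if the relaxation is infeasible. All our results hold for both versions.

For spheres and $r=1$, this is the Shor relaxation, which is equivalent to the program of [1] by Appendix A of that paper. Its multi-segment form keeps only some blocks of the moment matrix, so our upper bounds apply to that form too.

### B. Arbitrary Local Cuts

To cover other obstacle shapes and other cuts, we also define an idealized relaxation. Fix $t\ge3$ and let $\mathcal F$ be any set. A polynomial $f$ on $\mathcal A$ is a *local cut* if there are times $s_1,\dots,s_t$ such that

$$
q(s_1),\dots,q(s_t)\in\mathcal F\quad\Longrightarrow\quad f(q)\ge0 .
$$

The polynomial itself may depend on the entire trajectory. Let $\bar c_r$ be the infimum of $\tilde{\mathbb E}J$ subject to $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f\ge0$ for every local cut of degree at most $2r$. These cuts need not have SOS certificates.

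## V. Theoretical Results

We begin with the first order, then bound every higher order, and finally show that the exponents are optimal. All proofs are in the Appendix.

### A. The First-Order Ceiling

In the higher-dimensional picture of [1], consider the semicircle that joins start and goal through an extra dimension. It avoids every spherical obstacle that contains neither endpoint. The relaxation can always follow it, whatever the true path must do.

**Theorem 1.**

*(a) There is a constant $C_k$, depending only on $k$, such that $c_1\le C_k$ in every quadratic environment with clearance $\delta$, for all $N\ge N_0(k,d,\delta)$. For $k=1$, any constant greater than $\pi^2$ works, with $N_0$ depending on that constant.*

*(b) Let $k=1$, $\ell=0$, and $d\ge3$. If every $g_j$ is convex, as for spherical and ellipsoidal obstacles, then $c_1\le4\cdot\frac{38}{15}$ for every $N\ge1$. No clearance is needed.*

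*(c) For $k=1$ and a single sphere of radius $1-\delta$ at the origin, $c_1\ge\pi^2(1-\delta)^2$.*

Part (b) covers minimum-energy cubics, as in Figure 3 of [1]. In that setting, the relaxation is loose whenever the optimal path is more than $\sqrt{38/15}\approx1.59$ times as long as the straight line.

### B. How Much Can Higher Orders Help?

If spheres are the only constraints, higher orders do not help at all.

**Theorem 2.** *Suppose that every $g_j$ describes a spherical obstacle, the clearance is positive, and $q(s)$ is nonconstant on $\mathcal A$ for each $0<s<1$. Then $c_r=c_1$ for all $r$.*

Other constraints, such as workspace bounds, are therefore needed. Our main result limits what any quadratic constraints on the position can achieve.

**Theorem 3.** *Let $r\ge2$ and $\beta=2r-1$. There is a threshold*

$$
N_0=O\big(\delta^{-\beta}\log^{2\beta}(1/\delta)\big)
$$

*such that, for all $N\ge N_0$ and every quadratic environment with clearance $\delta$,*

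$$
c_r=O\big(\delta^{2-2k\beta}\log^{4k\beta}(1/\delta)\big).
$$

To see where the exponent comes from, let the trajectory cross from start to goal in one of $M$ time slots, chosen at random. Add noise of size about $\delta$. A multiplier $p^2$ in (1) can amplify a given slot by about $\delta^{-(2r-2)}$, while the constraint has slack about $\delta$ when the crossing happens elsewhere. Thus $M\approx\delta^{-(2r-1)}$ slots hide the collision. The noise then costs about $\delta^2M^{2k}$.

In particular, the relaxation is feasible even when the goal is unreachable.

**Corollary 1.** *Fix $k$, $d$, and any quadratic environment with positive clearance. If the order-$r$ relaxation with $N$ segments is infeasible, then $r=\Omega(\log N/\log\log N)$ as $N\to\infty$.*

### C. Is the Ceiling Attained?

Consider a sphere that blocks a cylindrical corridor:

$$
x^2+\|y\|^2\ge(1-\delta)^2,\qquad \|y\|^2\le\delta^2,\qquad x^2\le(1+\delta)^2. \tag{2}
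$$

For an example with connected free space, take $n\ge2$, $H\ge1$, and the ellipsoidal shell

$$
(1-\delta)^2\le x^2+\|y\|^2/H^2\le(1+\delta)^2. \tag{3}
$$

Both environments have clearance $\delta$.

**Theorem 4.** *Let $r\ge2$ and $\beta=2r-1$. There is $c>0$ such that the following hold for all sufficiently small $\delta$.*

*(a) In the corridor (2), $c_r\ge c\,\delta^{2-2k\beta}$ for every $N$.*

*(b) In the corridor with $d=1$ and $N\le c\,\delta^{-\beta}$, the relaxation is infeasible.*

*(c) For each $N$, the bound in (a) also holds in the shell (3) for all sufficiently large $H$.*

The cost exponent in Theorem 3 is therefore optimal for every $k$ and every $r\ge2$. For line segments, so is the exponent in the number of segments.

### D. Richer Obstacles and Stronger Cuts

Allowing arbitrary obstacles and every local cut raises $\beta$ by exactly one, which is half the gain from one more order of the hierarchy.

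**Theorem 5.** *Let $r\ge1$, $t\ge3$, and $\beta=2r$. With this $\beta$, the bounds of Theorem 3 hold for $\bar c_r$ and every set $\mathcal F$ with clearance $\delta$. In the corridor (2), $\bar c_r=\Omega(\delta^{2-2k\beta})$ for every $N$ and all sufficiently small $\delta$.*

## VI. Conclusion

For rest-to-rest planning with quadratic position constraints and sufficiently many segments, each order of the hierarchy has a ceiling that no arrangement of obstacles can raise at a given clearance. The first-order ceiling is small, and for minimum energy among spheres it already applies to a single cubic. The higher-order ceilings are asymptotic and have large constants, so they are consistent with tight second-order relaxations at small $N$. It remains open whether the logarithmic factors are necessary, and how the ceilings change under speed limits.

## Appendix

### A. Reduction to the Line

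Let $\varphi(x)=x^2-1$. We use the following one-dimensional form of the S-lemma.

**Lemma 1.** *In a quadratic environment with clearance $\delta$, each constraint satisfies*

$$
g_j(x,0)=\sigma(x)+\alpha_+(\delta+\varphi(x))+\alpha_-(\delta-\varphi(x))
$$

*for some $\alpha_\pm\ge0$ and some sum $\sigma$ of squares of affine functions.*

*Proof.* Write $g_j(x,0)=Ax^2+Bx+C$. This is nonnegative when $|\varphi(x)|\le\delta$, since $\big||x|-1\big|\le|\varphi(x)|$. If $w\ge x^2$ and $|w-1|\le\delta$, then $(x,w)$ lies between the points $(\pm\sqrt w,w)$, so $Aw+Bx+C\ge0$. The point $(0,1)$ satisfies these convex constraints strictly. Lagrange duality gives $\alpha_\pm\ge0$ with

$$
Aw+Bx+C-\alpha_+(\delta+w-1)-\alpha_-(\delta-w+1)\ge0\quad\text{whenever }w\ge x^2 .
$$

Set $w=x^2$, and recall that a nonnegative quadratic is SOS. ∎

Our upper bounds take $\tilde{\mathbb E}$ to be the expectation over a random trajectory $q=(x,0)$. By Lemma 1, it suffices to verify (1) for the two constraints $\delta\pm\varphi\ge0$.

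Let $B_d$ be the cardinal B-spline of degree $d$ [17]. It is nonnegative, of class $C^{d-1}$, and supported on $[0,d+1]$. Its integer translates sum to one, and

$$
\frac{d}{ds}\sum_i\xi_iB_d(s-i)=\sum_i(\xi_i-\xi_{i-1})B_{d-1}(s-i). \tag{4}
$$

### B. Proofs for the First Order

*Proof of Theorem 1.* For (a) and (b), we take $x=u\pm v$ with a fair random sign. Then $\mathbb Ex=u$, $\mathbb Ex^2=u^2+v^2$, and the expected cost is the cost of the planar curve $(u,v)$.

(a) Let $\theta$ be smooth, equal to $0$ on a neighborhood of $(-\infty,0]$, and equal to $\pi$ on a neighborhood of $[1,\infty)$. Put $z=(-\cos\theta,\sin\theta)$ and

$$
(u,v)(s)=\sum_i z(i/N)B_d(Ns-i).
$$

By (4), this curve and its $k$-th derivative converge uniformly to $z$ and $z^{(k)}$ as $N\to\infty$. For large $N$ it is constant near both ends, so the boundary conditions hold. Also $|u^2+v^2-1|\le\delta$ for large $N$, so (1) holds. The cost tends to $\int_0^1\|z^{(k)}\|^2$. For $k=1$ this equals $\int_0^1\dot\theta^2$, which can be made arbitrarily close to $\pi^2$.

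(b) With $z=2s-1$, take $u=(3z-z^3)/2$ and $v=1-z^2$. Then

$$
0\le1-u^2=(1-z^2)^2(1-z^2/4)\le v^2 .
$$

If $A\ge0$ is the coefficient of $x^2$ in $g_j(x,0)$, then

$$
\mathbb E g_j(x,0)=\tfrac{1-u}{2}g_j(-1,0)+\tfrac{1+u}{2}g_j(1,0)+A(u^2+v^2-1)\ge0 .
$$

The cost is $24/5+16/3=4\cdot38/15$.

(c) A feasible $\tilde{\mathbb E}$ defines a positive semidefinite inner product $\tilde{\mathbb E}[p^Tp']$ on affine maps $\mathcal A\to\mathbb R^n$. In the resulting Euclidean space, $s\mapsto q(s)$ is a curve of energy $\tilde{\mathbb E}J$. It joins two antipodal points and stays outside the open ball of radius $1-\delta$. Projection onto that ball does not increase length, so the curve has length at least $\pi(1-\delta)$. Energy is at least squared length. ∎

*Proof of Theorem 2.* Choose affine coordinates on $\mathcal A$. Let $\mathcal G$ be the set of polynomials appearing in (1), with the coefficient vector of $p$ normalized to unit length. This set is compact.

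Each $g_j(q(s))$ is a positive constant if $s\in\{0,1\}$. Otherwise it is a quadratic with a nonzero, nonnegative leading form. Every member of $\mathcal G$ thus has a nonzero, nonnegative leading form, and such forms cannot cancel in a positive combination. Hence $0\notin\operatorname{conv}\mathcal G$, and the convex cone generated by $\mathcal G$ is closed.

Let $\lambda<c_r$ be real. If $J-\lambda$ were outside the cone, some functional $\tilde{\mathbb E}$, nonnegative on the cone, would satisfy $\tilde{\mathbb E}J<\lambda\tilde{\mathbb E}1$. Both $J$ and $1$ are SOS, so this forces $\tilde{\mathbb E}1>0$. Normalizing then contradicts $\lambda<c_r$.

So $J-\lambda$ is a positive combination of members of $\mathcal G$. Since leading forms do not cancel, each term has degree at most two. Each term is therefore the square of an affine function or a positive multiple of one $g_j(q(s))$. This gives $c_1\ge\lambda$, and hence $c_1\ge c_r$. The reverse inequality is immediate. ∎

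### C. Proofs of the Higher-Order Upper Bounds

We treat Theorem 3 and the upper bound of Theorem 5 together, setting $t=r$ in the former. In both cases $\beta\ge2$. Let $\nu$ be the least positive integer such that

$$
M:=2^\nu\ge4td\,\Lambda^\beta,\qquad\text{where }\ \Lambda:=20(2r+1)^4\nu^2/\delta . \tag{5}
$$

Then $\nu=O(\log(1/\delta))$, and minimality gives $M\le8td\Lambda^\beta$. Set $N_0=2M$. For $N\ge N_0$, let $h=\lfloor N/(2M)\rfloor/N$, so that $1/(4M)\le h\le1/(2M)$.

**The random trajectory.** A *block* is a subset of $\{0,\dots,M-1\}$ of the form $\{j2^l,\dots,(j+1)2^l-1\}$ with $0\le l<\nu$. Each index lies in exactly $\nu$ blocks. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$. For each block $I$, independently draw $\zeta_I$ uniformly from $[-\omega,\omega]$, where $\omega=\delta/(5\nu)$. For $i\in\mathbb Z$, define

$$
\xi_i=\sum_{I\ni i}\zeta_I+\begin{cases}-1,&i<\tau,\\ +1,&i\ge\tau,\end{cases}
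\qquad\quad x(s)=\sum_i\xi_iB_d(s/h-i-1).
$$

The noise in each $\xi_i$ is at most $\delta/5$ in absolute value, and it vanishes outside $0\le i<M$. The curve equals $-1$ for $s\le h$ and $+1$ for $s\ge(M+d+1)h$, where $(M+d+1)h<1$. Its breakpoints are multiples of $1/N$. Hence $q=(x,0)\in\mathcal A$.

By (4), the noise contributes at most $(2/h)^k\delta$ to $|x^{(k)}|$. The step contributes at most $(2/h)^k$, on an interval of length $dh\le\delta^2$. Every outcome therefore satisfies

$$
J(q)=O(\delta^2M^{2k}), \tag{6}
$$

which is the claimed cost bound. It remains to prove feasibility.

Call $\tau$ *bad for $s$* if the B-splines that are nonzero at time $s$ include an index $i<\tau$ and an index $i\ge\tau$. At most $d$ values are bad for a given $s$. For any other value, $x(s)$ is within $\delta/5$ of $-1$ or $+1$, whatever the noise. In that case

$$
q(s)\in\mathcal F\qquad\text{and}\qquad \delta\pm\varphi(x(s))\ge\delta/2 . \tag{7}
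$$

For all values of $\tau$, we have $|\delta\pm\varphi(x(s))|\le2$.

The next lemma says that a low-degree polynomial cannot favor one crossing time too strongly.

**Lemma 2.** *If $f$ is a polynomial on $\mathcal A$ of degree at most $j\le2r$, then for any two values $\tau,\tau'$,*

$$
\mathbb E\big[|f|\,\big|\,\tau\big]\le3\Lambda^j\,\mathbb E\big[|f|\,\big|\,\tau'\big].
$$

*Proof.* The binary expansion of $\tau$ partitions $\{0,\dots,\tau-1\}$ into at most $\nu$ blocks. Let $a^\tau_I=-2$ on these blocks and $a^\tau_I=0$ on the others. For $0\le i<M$, we then have $\xi_i=1+\sum_{I\ni i}(a_I^\tau+\zeta_I)$. Thus $f(q)=F(a^\tau+\zeta)$ for a polynomial $F$ of degree at most $j$ that does not depend on $\tau$.

Let $p$ be a univariate polynomial of degree at most $2r$ on $[-1,1]$. Expanding it in Legendre polynomials, which are bounded by one, gives $\max|p|\le(2r+1)^2\operatorname{avg}|p|$. Markov's inequality $\max|p'|\le(2r)^2\max|p|$ then gives $\operatorname{avg}|p'|\le(2r+1)^4\operatorname{avg}|p|$.

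Apply this in each coordinate $\zeta_I$, with the other coordinates fixed. Let $D$ be the derivative in the direction $a^\tau-a^{\tau'}$, whose $\ell_1$-norm is at most $4\nu$. For every polynomial $G$ of degree at most $2r$, we obtain

$$
\mathbb E|DG(a^{\tau'}+\zeta)|\le\frac{4\nu(2r+1)^4}{\omega}\,\mathbb E|G(a^{\tau'}+\zeta)|=\Lambda\,\mathbb E|G(a^{\tau'}+\zeta)| .
$$

Finally, $F(a^\tau+\zeta)=\sum_{i\le j}D^iF(a^{\tau'}+\zeta)/i!$ and $\sum_{i\le j}\Lambda^i/i!\le3\Lambda^j$. ∎

*Proof of Theorem 3.* The case $i=0$ of (1) holds for any expectation. Let $G$ be a product of $i$ factors $\delta\pm\varphi(x(s_l))$ with $1\le i\le r$, and let $\deg p\le r-i$. At most $rd$ values of $\tau$ are bad for one of the times $s_l$. Put $A=\min_\tau\mathbb E[p^2\mid\tau]$. By (7) and Lemma 2,

$$
M\,\mathbb E[Gp^2]\ge A\Big((M-rd)(\delta/2)^i-3rd\,2^i\Lambda^{2r-2i}\Big).
$$

Since $4/\delta\le\Lambda$ and $i\ge1$, (5) gives

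$$
3rd\,(4/\delta)^i\Lambda^{2r-2i}\le3rd\,\Lambda^{2r-1}\le M-rd .
$$

Hence $\mathbb E[Gp^2]\ge0$. Lemma 1 gives feasibility, and (6) bounds the cost. ∎

*Proof of Corollary 1.* We may assume $r\ge2$. For fixed $d$ and $\delta$, the least solution of (5) satisfies $\nu=O(r\log r)$, with a constant independent of $r$. Infeasibility forces $N<2^{\nu+1}$, so $\log N=O(r\log r)$. ∎

*Proof of the upper bound in Theorem 5.* Let $f$ be a local cut of degree at most $2r$. By (7), $f\ge0$ for every value of the noise, except at no more than $td$ values of $\tau$. With $A=\min_\tau\mathbb E[|f|\mid\tau]$, Lemma 2 and (5) give

$$
M\,\mathbb Ef\ge A\big(M-td-3td\Lambda^{2r}\big)\ge0 .
$$

Again (6) bounds the cost. ∎

### D. Proofs of the Lower Bounds

For an interval $I=[s,s']$, write

$$
P_j(I)=\tilde{\mathbb E}\big(x(s')-x(s)\big)^{2j},\qquad E_j=\tilde{\mathbb E}\int_0^1\big(x^{(j)}\big)^2\,ds .
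$$

Every functional below is nonnegative on squares. We may therefore apply it to any quadratic inequality that holds on all of $\mathcal A$. In particular, $\tilde{\mathbb E}J\ge E_k$.

We think of $P_r(I)$ as measuring the chance of a crossing during $I$. Both lower bounds follow once this quantity is nearly subadditive.

**Lemma 3.** *Let $\beta\ge2$ and $K\ge1$. Suppose that, for all intervals $I$ and all adjacent intervals $I,I'$,*

$$
P_r(I)\le KP_1(I),\qquad P_1(I)\le P_r(I)+K\varepsilon^2, \tag{8}
$$

$$
P_r(I\cup I')\le(1+K\varepsilon)\big(P_r(I)+P_r(I')\big)+K\varepsilon^{\beta-2}\min\{\varepsilon^2,\,P_1(I)+P_1(I')\}. \tag{9}
$$

*Then $E_k\ge c\,\varepsilon^{2-2k\beta}$ if $\varepsilon>0$ is sufficiently small. Both $c>0$ and the threshold on $\varepsilon$ depend only on $k,\beta,K$.*

*Proof.* We use $C$ and $c$ for positive constants that depend only on $k,\beta,K$. The boundary conditions and Poincaré's inequality give $4\le E_1\le E_k$. We may assume $E_k\le\varepsilon^{2-2k\beta}$.

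Divide $[0,1]$ into $2^j$ equal intervals. Let $S_j$ and $U_j$ be the sums of $P_r$ and $P_1$ over these intervals. Cauchy–Schwarz gives $U_j\le2^{-j}E_1$, so (9) yields

$$
S_{j-1}\le(1+K\varepsilon)S_j+K\varepsilon^{\beta-2}\min\{2^j\varepsilon^2,\,2^{-j}E_1\}.
$$

Let $j^*$ be the least integer with $2^{j^*}\ge\varepsilon^{3-2k\beta-\beta}$. For $j\ge j^*$, (8) gives $S_j\le K\varepsilon^{\beta-1}$. Since $j^*=O(\log(1/\varepsilon))$, we have $(1+K\varepsilon)^{j^*}\le2$ for small $\varepsilon$. Summing two geometric series also gives

$$
\sum_j\min\{2^j\varepsilon^2,\,2^{-j}E_1\}\le4\varepsilon\sqrt{E_1}.
$$

Iterating downward from $j^*$, we conclude that

$$
S_j\le C\varepsilon^{\beta-1}\sqrt{E_1}\qquad\text{for all }j\ge0. \tag{10}
$$

As $S_0=4^r$, this shows $E_1\ge c\,\varepsilon^{2-2\beta}$, which is the claim for $k=1$.

For $k\ge2$, we use the following inequality for $f\in H^k(0,k)$:

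$$
\int_0^k(f')^2\le C\Big(\sum_{i=0}^{k-1}\big(f(i+1)-f(i)\big)^2+\int_0^k\big(f^{(k)}\big)^2\Big).
$$

For polynomials of degree below $k$, it follows from equivalence of norms modulo constants. The general case follows by subtracting the Taylor polynomial at zero, since the remainder and its first derivative are bounded by $C\|f^{(k)}\|_{L^2}$.

Rescale this inequality and sum it over all runs of $k$ consecutive intervals. For $2^j\ge k$, we get

$$
E_1\le C\big(2^jU_j+2^{-j(2k-2)}E_k\big). \tag{11}
$$

For a small constant $\theta>0$, choose $j$ with $\theta\sqrt{E_1}/(2\varepsilon)<2^j\le\theta\sqrt{E_1}/\varepsilon$. Then $2^j\ge k$ for small $\varepsilon$. By (8) and (10),

$$
2^jU_j\le2^jS_j+K4^j\varepsilon^2\le C(\theta\varepsilon^{\beta-2}+\theta^2)E_1 .
$$

Fix $\theta$ so that the first term on the right of (11) contributes at most $E_1/2$. Then

$$
E_k\ge c\,2^{j(2k-2)}E_1\ge c\,\varepsilon^{2-2k}E_1^k\ge c\,\varepsilon^{2-2k\beta}.\qquad∎
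$$

We now derive (8) and (9) within degree $2r$, without using products of constraints.

**Lemma 4.** *Let $r\ge2$ and $0<\varepsilon\le1/16$. Suppose that $\tilde{\mathbb E}1=1$, that $\tilde{\mathbb E}$ is nonnegative on squares, and that*

$$
\big|\tilde{\mathbb E}[\varphi(x(s))p^2]\big|\le\varepsilon\,\tilde{\mathbb E}p^2\qquad\text{for all } s \text{ and }\deg p\le r-1. \tag{12}
$$

*Then (8) and (9) hold with $\beta=2r-1$ and a constant $K$ that depends only on $r$. Moreover, on every interval,*

$$
P_j\le P_{j+1}+(4\varepsilon)^{2(j-i)}P_i\qquad(0\le i\le j\le r-1). \tag{13}
$$

*Proof.* Write $|p|_*=(\tilde{\mathbb E}p^2)^{1/2}$, which is a seminorm on polynomials of degree at most $r$. For $p,p'$ of degree at most $r-1$, (12) and polarization give

$$
\big|\tilde{\mathbb E}[\varphi(x(s))pp']\big|\le\varepsilon|p|_*|p'|_*,\qquad |x(s)p|_*\le\sqrt2\,|p|_* . \tag{14}
$$

*Two instants.* Let $x_1,x_2$ be the values of $x$ at the ends of $I$. Put $a=x_1-x_2$ and $\varphi_i=\varphi(x_i)$. By (14), $P_{j+1}\le8P_j$ for $j\le r-1$, which gives the first part of (8). Direct expansion gives

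$$
a^3=4a+\varphi_1(x_1-3x_2)+\varphi_2(3x_1-x_2).
$$

For $1\le j\le r-1$, multiply by $a^{2j-1}$ and apply $\tilde{\mathbb E}$. Bound the last two terms by (14), with $p=a^j$ and $p'$ equal to $a^{j-1}(x_1-3x_2)$ or $a^{j-1}(3x_1-x_2)$. This yields

$$
4P_j\le P_{j+1}+8\sqrt2\,\varepsilon\sqrt{P_jP_{j-1}}\le P_{j+1}+2P_j+16\varepsilon^2P_{j-1}.
$$

Thus $P_j\le\frac12P_{j+1}+8\varepsilon^2P_{j-1}$. Since $8\varepsilon^2\le\frac12$, induction on $j$ from the trivial case $j=i$ proves (13). Summing (13) with $i=0$ over $j=1,\dots,r-1$ gives the second part of (8).

*Three instants.* Let $x_2,x_3$ be the values at the ends of $I'$, and put $b=x_2-x_3$. Then

$$
ab(a+b)=\varphi_1b-\varphi_2(a+b)+\varphi_3a. \tag{15}
$$

Consider the binary form

$$
R(a,b)=(a+b)^{2r}-a^{2r}-b^{2r}+2a^2b^{2r-2}.
$$

It vanishes when $a=0$, when $b=0$, and when $a=-b$, so it is divisible by $ab(a+b)$. By (15), $R$ is a linear combination of terms $\varphi_ipp'$, where $p,p'$ are monomials of degree $r-1$ in $a,b$. The coefficients depend only on $r$.

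For each such monomial, $a^{2r-2}+b^{2r-2}-p^2$ is a nonnegative binary form, and hence SOS. So $|p|_*^2\le P_{r-1}(I)+P_{r-1}(I')$. Using (14) and $\tilde{\mathbb E}[a^2b^{2r-2}]\ge0$, we obtain

$$
P_r(I\cup I')\le P_r(I)+P_r(I')+C\varepsilon\big(P_{r-1}(I)+P_{r-1}(I')\big).
$$

Applying (13) with $j=r-1$, once with $i=0$ and once with $i=1$, gives (9). ∎

*Proof of Theorem 4.* (a) The first two constraints in (2) sum to $2\delta+\varphi\ge0$. The third is $2\delta+\delta^2-\varphi\ge0$. Hence (1) implies (12) with $\varepsilon=3\delta$, and Lemmas 3 and 4 give the claim.

(b) Suppose that the relaxation is feasible. On a line segment, let $x_1,x_3$ be the end values and $x_2$ the midpoint value. Then $(x_1-x_3)^2=2(\varphi_1-2\varphi_2+\varphi_3)$. By (12) and (13), each segment satisfies

$$
P_r\le8\varepsilon P_{r-1}\le8\varepsilon\big(P_r+(4\varepsilon)^{2r-2}\big),
$$

so $P_r\le C\varepsilon^\beta$. Merge the segments along a balanced binary tree, using (9) at each merge. This gives

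$$
4^r=P_r([0,1])\le C(1+K\varepsilon)^{\lceil\log_2N\rceil}N\varepsilon^\beta .
$$

For $N\le\varepsilon^{-\beta}$ and small $\varepsilon$, the power is at most two. Feasibility therefore requires $N=\Omega(\varepsilon^{-\beta})$.

(c) Fix $N$ and substitute $y=H\hat y$. The feasible functionals no longer depend on $H$, and the objective becomes $E_k+H^2\tilde{\mathbb E}\int\|\hat y^{(k)}\|^2$. The outer constraint in (3) gives

$$
|zp|_*\le2|p|_*\qquad(\deg p\le r-1) \tag{16}
$$

for every coordinate $z$ of $(x(s),\hat y(s))$. Finitely many such coordinates generate the polynomials on $\mathcal A$. By (16) and Cauchy–Schwarz, all moments are bounded, so the feasible set is compact.

Suppose that $c_r\le V<\infty$ along a sequence $H\to\infty$. A limit of optimal functionals has $E_k\le V$ and $\tilde{\mathbb E}\int\|\hat y^{(k)}\|^2=0$. The boundary conditions then give $|\hat y_i(s)|_*=0$ for every $i$ and $s$. Repeated use of (16) gives $|\hat y_i(s)p|_*=0$ whenever $\deg p\le r-1$.

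The constraints (3) now imply (12) with $\varepsilon=3\delta$ for the limit functional. Lemmas 3 and 4 give $V=\Omega(\delta^{2-2k\beta})$. The claim follows after decreasing $c$. ∎

*Proof of the lower bound in Theorem 5.* At every free point of (2), the coordinate $x$ is within $\varepsilon=3\delta$ of $-1$ or $+1$. Let $x_1,x_2,x_3$ be such values, with $a=x_1-x_2$ and $b=x_2-x_3$. For small $\varepsilon$, either $|a|\le2\varepsilon$ or $1\le|a|\le3$. Hence $a^{2r}\le9^ra^2$ and $a^2\le a^{2r}+4\varepsilon^2$. These are local cuts, and they give (8).

If $x_1$ and $x_3$ have opposite signs, then $|a+b|\le2+2\varepsilon$ and $\max\{|a|,|b|\}\ge2-2\varepsilon$. Otherwise $|a+b|\le2\varepsilon$. In both cases, for a constant $K$ that depends only on $r$,

$$
(a+b)^{2r}\le(1+K\varepsilon)(a^{2r}+b^{2r})+K\varepsilon^{2r-2}\min\{\varepsilon^2,\,a^2+b^2\}.
$$

Each choice in the minimum is a local cut of degree at most $2r$ on three instants. Together they give (9) with $\beta=2r$. Squares are also local cuts, so Lemma 3 applies. ∎

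## References

[1] B. P. Graesdal, A. Amice, P. A. Parrilo, and R. Tedrake, "Semidefinite relaxations for collision-free motion planning," arXiv:2606.14063, 2026.

[2] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM Journal on Optimization*, vol. 11, no. 3, 2001.

[3] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," *Mathematical Programming*, vol. 96, no. 2, 2003.

[4] I. Mahajan et al., "TinySDP: Real time semidefinite optimization for certifiable and agile edge robotics," arXiv:2605.13748, 2026.

[5] S. Teng, A. Jasour, R. Vasudevan, and M. Ghaffari, "Convex geometric motion planning on Lie groups via moment relaxation," arXiv:2305.13565, 2023.

[6] S. Kang, X. Xu, J. Sarva, L. Liang, and H. Yang, "Fast and certifiable trajectory optimization," arXiv:2406.05846, 2024.

[7] J. Kamm, A. Terpin, and R. D'Andrea, "A complete analytical characterization of optimal collision-free motion for two robots," arXiv:2610.41558, 2026.

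[8] B. El Khadir, J. B. Lasserre, and V. Sindhwani, "Piecewise-linear motion planning amidst static, moving, or morphing obstacles," in *IEEE International Conference on Robotics and Automation*, 2021.

[9] D. Henrion, J. Miller, and M. Safey El Din, "Algebraic proofs of path disconnectedness using time-dependent barrier functions," arXiv preprint, 2024.

[10] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack," *Computational Complexity*, vol. 10, 2001.

[11] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM Journal on Computing*, vol. 48, no. 2, 2019.

[12] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *ACM Symposium on Theory of Computing*, 2010.

[13] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Transactions on Information and System Security*, vol. 14, no. 3, 2011.

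[14] S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *Journal of the ACM*, vol. 56, no. 2, 2009.

[15] S. Kuhlmann and M. Marshall, "Positivity, sums of squares and the multi-dimensional moment problem," *Transactions of the American Mathematical Society*, vol. 354, 2002.

[16] V. Powers and C. Scheiderer, "The moment problem for non-compact semialgebraic sets," *Advances in Geometry*, vol. 1, 2001.

[17] C. de Boor, *A Practical Guide to Splines*, revised ed. Springer, 2001.
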